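\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rt}{R_{\mathrm{true}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Minimax Rates for Reward Recovery in Wasserstein Distance\\ in Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) seeks the reward behind observed behavior. Baheri (2023) stated that, under unspecified regularity conditions, rewards inferred from $n$ trajectories converge to the true reward in Wasserstein distance. We determine the best possible speed of this convergence. For an entropy-regularized expert, an $\alpha$-H\"older reward on a $d$-dimensional state-action space, and unknown regular dynamics, the minimax error modulo potential shaping is of order
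\[
n^{-4\alpha/(4\alpha+d)}+n^{-(\alpha+1)/(2\alpha+d)}+n^{-1/2}+\epsilon,
\]
where $\epsilon$ measures the noise in the demonstrator's policy. The bounds match up to constants for all $\alpha>0$ and all $d$, except for a factor $\sqrt{\log n}$ when $d=2$ and $\alpha\ge1/2$. They hold for every $W_p$ with $p<\infty$ when actions are continuous, and for $W_1$ when there are finitely many actions. The noiseless rate is polynomially faster than any $L^2$ recovery guarantee can give. Its first term shows that, at low smoothness, learning the reward is strictly harder than learning the distribution of the expert's behavior.
\end{abstract}

\section{Introduction}

Rewards are often harder to write down than to demonstrate, and inverse reinforcement learning (IRL) tries to read them off from demonstrations \cite{ngrussell}. Behavior does not determine the reward. In particular, adding a potential-shaping term leaves it unchanged \cite{shaping}. For an entropy-regularized expert \cite{ziebart} this is the only ambiguity \cite{cao}, and what remains is a statistical question: how accurately can the shaping class be located from $n$ trajectories?

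Several lines of work address this question. In finite models, one can estimate the whole feasible reward set \cite{metelli} or its centroid \cite{centroid}. For finite-dimensional linear rewards, Schlaginhaufen and Kamgarpour \cite{fast} obtain parametric rates with a nearly matching local lower bound. For general rewards, one can fix a representative by a normalization and express it through the expert's policy \cite{hotz,geng}. The closest result to ours is by van der Laan, Kallus and Bibaut \cite{genpqr}. They bound the $L^2$ error of a normalized reward by the errors of policy estimation and policy evaluation, for general function classes. Efficient inference for reward-dependent functionals is studied in \cite{efficient}.

Baheri \cite{baheri} proposed comparing rewards by optimal transport (OT). Theorem 1 of that paper asserts that $W_p(R_n,\Rt)\to0$. It gives no rate, and it does not specify the estimator, the regularity conditions, or the map from rewards to measures. The choice of map matters, since it must encode shaping equivalence \cite{survey}. We give explicit conditions under which the convergence holds, and we find its minimax rate. On the class we study, an $L^2$ guarantee can yield at most $n^{-\alpha/(2\alpha+d)}$, and our rate is always polynomially faster. One might expect the Wasserstein density estimation rate of Niles-Weed and Berthet \cite{nwb}, but that rate is unattainable for rough rewards. The reward depends nonlinearly on the law of the data, so undetectable oscillations of the policy move reward mass over long distances. Our estimator corrects for this effect separately at each transport scale.

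\section{Preliminaries}

Let $\cS=[0,1]^{d_S}$ with $d_S\ge1$. The action space $\cA$ is either a cube $[0,1]^{d_A}$ with $d_A\ge1$, or a finite set $\{1,\dots,|\cA|\}$ with $|\cA|\ge2$, in which case $d_A=0$. Put $\cX=\cS\times\cA$ and $d=d_S+d_A$. Thus $\cX$ consists of one or finitely many copies of $[0,1]^d$. All integrals and densities refer to the uniform probability measures on these spaces.

The ground metric $\mathrm{dist}$ on $\cX$ is Euclidean for continuous actions, and is $|s-s'|+\mathbf 1\{a\ne a'\}$ for finite actions. The $p$-Wasserstein distance is
\[
W_p(\nu,\nu')=\inf\big\{(\E\,\mathrm{dist}(X,X')^p)^{1/p}:X\sim\nu,\ X'\sim\nu'\big\}.
\]
It is nondecreasing in $p$. By Kantorovich duality, $W_1(\nu,\nu')$ is the supremum of $\int\varphi\,d(\nu-\nu')$ over $1$-Lipschitz $\varphi$.

For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, the H\"older norm $\|u\|_{\cH^\alpha}$ is the maximum of the sup norms of the derivatives of order at most $k$ and the $(\alpha-k)$-H\"older constants of those of order $k$. It is computed on each copy of the cube. In particular, $\cH^1$ is the Lipschitz class.

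An environment consists of an initial density $\rho$, a transition density $P(s'\mid x)$ for $x=(s,a)$, and a discount $\gamma\in[0,1)$. Write $PU(x)=\int U(s')P(s'\mid x)\,ds'$. The entropy-regularized expert $\pi^*$ for $\Rt$ is given by the unique bounded solution of the soft Bellman equations
\begin{equation}\label{bellman}
Q=\Rt+\gamma PV,\qquad V(s)=\log\int e^{Q(s,a)}\,da,\qquad \pi^*(a\mid s)=e^{Q(s,a)-V(s)}.
\end{equation}
A \emph{shaping term} is a function $\gamma PU-U$ with $U$ bounded on $\cS$. Adding one to $\Rt$ does not change $\pi^*$.

\section{Problem Formulation}

We first map shaping classes to probability measures. Fix a Lipschitz probability density $\mu$ on $\cA$. It may be uniform or, for finite $\cA$, concentrated on one anchor action. Define
\[
Mu(s)=\int u(s,a)\mu(a)\,da,\qquad T=PM,\qquad G=\sum_{t\ge0}\gamma^tT^t,\qquad R^\circ=(\Id-M)GR .
\]
Then $R^\circ$ is the unique reward in the shaping class of $R$ with $MR^\circ=0$ (Lemma 1). This normalization and formula are taken from \cite{genpqr}. If the true reward already satisfies the normalization, then $\Rt^\circ=\Rt$.

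Fix $L\ge8$ and put $B=2L/(1-\gamma)$. When $\|R^\circ\|_\infty\le B$, which holds if $\|R\|_\infty\le L$, set
\[
\Phi(R)=1+\frac{R^\circ-\int R^\circ}{4B},\qquad W_p(R,R'):=W_p(\Phi(R),\Phi(R')).
\]
The function $\Phi(R)$ is a probability density with values in $[1/2,3/2]$. We have $W_p(R,R')=0$ exactly when $R-R'$ is a shaping term.

The learner observes $n$ independent trajectories $(s_0,a_0,s_1,\dots)$, each with $H$ transitions, where $1\le H\le\infty$. They are generated by a measurable policy $\pi'$. For $\epsilon\in[0,1]$, let $\mathcal P_\epsilon$ be the set of instances $(\Rt,\rho,P,\pi')$ such that:
\begin{enumerate}
\item[(A1)] $\|\Rt\|_{\cH^\alpha}\le L$;
\item[(A2)] $\|\rho\|_{\cH^\alpha}\le L$ and $\rho\ge1/L$;
\item[(A3)] $\|P(s'\mid\cdot)\|_{\cH^\alpha}\le L$ for all $s'$, and $\|P(\cdot\mid x)\|_{\cH^1}\le L$ for all $x$;
\item[(A4)] $\|\pi'-\pi^*\|_\infty\le\epsilon$.
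\end{enumerate}
Condition (A4) is the additive noise model of \cite{baheri} with a bounded perturbation, which need not be smooth. The learner knows $\alpha,L,\gamma,\mu$, but not $\rho$, $P$ or $\epsilon$. \textbf{We ask two questions.}

\head{1. Attainable accuracy.} How small can $W_p(R_n,\Rt)$ be made, uniformly over $\mathcal P_\epsilon$?

\head{2. Necessary structure.} Can that accuracy be reached through $L^2$ bounds, without smoothness, or by discretizing the problem?

\medskip
Positive constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\cS,\cA,\alpha,L,\gamma,\mu$ and the exponents $p,q$ below. They never depend on $n$, $H$ or $\epsilon$.

\section{Theoretical Results}

The answers are expressed through the rates\footnote{All proofs are given in the supplementary material.}
\[
r_n=n^{-\frac{4\alpha}{4\alpha+d}}+n^{-\frac{\alpha+1}{2\alpha+d}}+n^{-\frac12},\qquad
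\bar r_n=r_n+\mathbf 1\{d=2\}\sqrt{\frac{\log n}{n}} .
\]
Note that $\bar r_n\asymp r_n$ unless $d=2$ and $\alpha\ge1/2$.

\head{Theorem 1: Rate of Convergence of Inferred Rewards.}
Let $\alpha>0$ and $p,q\in[1,\infty)$, with $p=1$ if $\cA$ is finite. There is a randomized estimator $R_n$, using only the first transition of each trajectory, such that for all $n\ge1$, all $\epsilon\in[0,1]$ and all instances in $\mathcal P_\epsilon$,
\[
\big(\E\,W_p(R_n,\Rt)^q\big)^{1/q}\le C(\bar r_n+\epsilon).
\]
The estimator satisfies $MR_n=0$, so $\Phi(R_n)$ does not depend on the unknown dynamics.

\head{Implications.}
For $\epsilon=0$ and large $q$, the Borel--Cantelli lemma gives $W_p(R_n,\Rt)\to0$ almost surely, which is the conclusion of \cite[Theorem 1]{baheri}. The unspecified noise bound of \cite[Theorem 3]{baheri} becomes linear in $\epsilon$.

The bound also controls transfer. In a new environment, consider policies whose normalized occupancy densities are $K$-Lipschitz. Let $o^*$ and $\hat o$ be the occupancies of the best such policies for $\Rt^\circ$ and for $R_n$. The normalized regret is then
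\[
\int(o^*-\hat o)\Rt^\circ\le\int(o^*-\hat o)(\Rt^\circ-R_n)\le8BK\,W_1(R_n,\Rt).
\]

\head{Theorem 2: Minimax Optimality.}
There is a fixed environment satisfying (A2) and (A3) with the following property. For all $n\ge1$, $H\le\infty$ and $\epsilon\in[0,1]$, every possibly randomized estimator $\hat\nu$ with values in the probability measures on $\cX$ satisfies
\[
\sup\E\,W_1(\hat\nu,\Phi(\Rt))\ge c\,(r_n+\epsilon).
\]
The supremum is over the instances of $\mathcal P_\epsilon$ with this environment.

\head{Implications.}
In the worst case, neither knowledge of the dynamics nor infinitely long trajectories improve the exponent. Put $\alpha_1=1/4$, and for $d\ge2$ let $\alpha_d\in(1/3,1/2]$ be the positive root of
\[
4\alpha^2+(3d-4)\alpha-d=0 .
\]
The first term of $r_n$ strictly dominates exactly when $\alpha<\alpha_d$. The other two terms give the Wasserstein rate for estimating the state-action density $\rho\pi^*$, up to a logarithm when $d=2$ \cite{nwb}. So learning the reward is polynomially harder than learning this density precisely below $\alpha_d$.

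\head{Theorem 3: Limits of Simpler Approaches.}
In the environment of Theorem 2, with $\epsilon=0$, the following hold for all $n$ and $H$.
\begin{enumerate}
\item \textbf{Strong norms.} Under (A1), every estimator of $\Rt^\circ$ has worst-case expected $L^1$ error, and hence $L^2$ error, at least $c\,n^{-\alpha/(2\alpha+d)}$.
\item \textbf{Boundedness alone.} Over all $C^\infty$ rewards with $\|\Rt\|_\infty\le1$, every estimator has worst-case expected $W_1$ error at least $c$.
\item \textbf{Discretization.} Suppose an estimator sees each state-action pair only through its cell in the dyadic grid of side $b\le1/4$. Under (A1), its worst-case expected $W_1$ error is at least $c\,b^{2\alpha}$.
\end{enumerate}

\head{Implications.}
Part 1 measures the gain over $L^2$ guarantees such as those of \cite{genpqr}. For Lipschitz rewards and $d\ge3$, the error improves from $n^{-1/(d+2)}$ to $n^{-2/(d+2)}$, so the required number of trajectories drops to its square root. Part 2 shows that bounded rewards, as assumed in the argument of \cite{baheri}, admit no uniform rate at all. Part 3 shows that for $\alpha<\alpha_d$, an optimal tabular method needs at least $c\,n^{2d/(4\alpha+d)}$ cells. This is polynomially more than the number of trajectories.

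\section{Discussion}

The main tool is a proposition that estimates any smooth pointwise function of a density or regression function, in a negative Sobolev norm, at rate $\bar r_n$. Its ingredients have a history. The exponent $4\alpha/(4\alpha+d)$ and the mixture argument behind it are due to Birg\'e and Massart \cite{bm}, for a single integral functional. Third-order expansions in the Haar basis come from Kerkyacharian and Picard \cite{kp}; see also \cite{robins}. Bounding $W_p$ by negative-order norms follows \cite{peyre,nwb,divol}, and repeated regression on fresh samples follows \cite{munos,genpqr}.

Wasserstein loss requires accuracy for all test functions at once. We achieve it by letting the resolutions of the quadratic and cubic corrections depend on the scale of the test function. We then carry the weak-norm bound through the unknown Bellman operator with no loss in the rate.

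The results have limits. Our bounds differ by $\sqrt{\log n}$ when $d=2$ and $\alpha\ge1/2$. We do not treat $p>1$ with finite actions, deterministic dynamics, or unknown $\alpha$. We do not track the constants or study computation. Entropy regularization is a real assumption: an exactly optimal expert behaves identically under $R$ and $R/2$, so no such theorem holds for that expert over (A1).

\section{Conclusion}

Once rewards are identified modulo shaping, their Wasserstein convergence can be quantified sharply. The error is the sum of a density estimation term, a term due to the nonlinear relation between policy and reward, and the noise level. A natural next question is how the rate changes when the dynamics are rougher than the reward.

\begin{thebibliography}{99}
\bibitem{ngrussell} A. Ng and S. Russell. Algorithms for inverse reinforcement learning. \emph{ICML}, 2000.
\bibitem{shaping} A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. \emph{ICML}, 1999.
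\bibitem{ziebart} B. Ziebart. \emph{Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy}. PhD thesis, Carnegie Mellon University, 2010.
\bibitem{cao} H. Cao, S. Cohen and \L. Szpruch. Identifiability in inverse reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{metelli} A. M. Metelli, F. Lazzati and M. Restelli. Towards theoretical understanding of inverse reinforcement learning. \emph{ICML}, 2023.
\bibitem{centroid} F. Lazzati and A. M. Metelli. Generalizing behavior via inverse reinforcement learning with closed-form reward centroids. arXiv:2509.12010.
\bibitem{fast} A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.
\bibitem{hotz} V. J. Hotz and R. Miller. Conditional choice probabilities and the estimation of dynamic models. \emph{Rev. Econ. Stud.} 60, 1993.
\bibitem{geng} S. Geng, H. Nassif, C. Manzanares, M. Reppen and R. Sircar. Deep PQR: Solving inverse reinforcement learning using anchor actions. \emph{ICML}, 2020.
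\bibitem{genpqr} L. van der Laan, N. Kallus and A. Bibaut. Inverse reinforcement learning with just classification and a few regressions. arXiv:2509.21172.
\bibitem{efficient} L. van der Laan, A. Bibaut and N. Kallus. Efficient inference for inverse reinforcement learning and dynamic discrete choice models. arXiv:2512.24407.
\bibitem{baheri} A. Baheri. Understanding reward ambiguity through optimal transport theory in inverse reinforcement learning. arXiv:2310.12055.
\bibitem{survey} Y. Zhu, C. Hepburn, M. Thorpe and G. Montana. Optimal transport meets reinforcement learning: A survey. arXiv:2610.01413.
\bibitem{nwb} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50, 2022.
\bibitem{bm} L. Birg\'e and P. Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.
\bibitem{kp} G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 1996.
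\bibitem{robins} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\bibitem{peyre} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM: COCV} 24, 2018.
\bibitem{divol} V. Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Relat. Fields} 183, 2022.
\bibitem{munos} R. Munos and C. Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{JMLR} 9, 2008.
\bibitem{rosenthal} H. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 1970.
\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
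\end{thebibliography}

\newpage
\section{Supplementary Material}

\head{Proof of Theorem 1.}

\medskip\noindent
In this proof, $p$ denotes an even integer at least as large as both exponents in the statement, and $p'=p/(p-1)$. Define the negative Sobolev norm and its version for random functions by
\[
\|u\|_*=\sup\Big\{\int u\varphi:\ \varphi\text{ Lipschitz},\ \|\varphi\|_{p'}+\|\nabla\varphi\|_{p'}\le1\Big\},\qquad
\langle u\rangle=(\E\|u\|_*^p)^{1/p}.
\]
A \emph{level-$l$ cube} is a dyadic cube of side $2^{-l}$ in $\cX$. Put
\[
J=\Big\lceil\frac{\log_2n}{2\alpha+d}\Big\rceil,\qquad h=2^{-J},\qquad\lambda_l=n2^{-ld}.
\]
Then $\lambda_J\asymp h^{-2\alpha}$, $h^{\alpha+d/2}\asymp n^{-1/2}$, and $h^{1+\alpha}+h^{4\alpha}\lesssim r_n$.

We use Rosenthal's inequality \cite{rosenthal}: for independent centered $Z_i$,
\begin{equation}\label{ros}
\E\Big|\sum Z_i\Big|^p\lesssim\Big(\sum\E Z_i^2\Big)^{p/2}+\sum\E|Z_i|^p\le2\Big(\sum(\E|Z_i|^p)^{2/p}\Big)^{p/2}.
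\end{equation}

\head{Lemma 1.} \emph{Normalization and regularity.}
For bounded $R$, the reward $R^\circ$ is the unique member of its shaping class with $MR^\circ=0$. Under (A1)--(A3), let $\ell=\log\pi^*$ and $f=\rho\pi^*$. Then
\[
\Rt^\circ=(\Id-M)G\ell,\qquad \|\ell\|_\infty,\ \|\Rt^\circ\|_\infty\le B,\qquad f\ge e^{-B}/L,\qquad\|f\|_{\cH^\alpha}\lesssim1,
\]
and $\|Tv\|_{\cH^\alpha}\le L\|v\|_\infty$ for every bounded $v$.

\head{Proof.}
With $U=MGR$ we have $GR=R+\gamma PU$. Hence $R^\circ=R+\gamma PU-U$ and $MR^\circ=0$. Any shaping term can be written $-(\Id-\gamma T)U$, so the map $R\mapsto R^\circ$ sends it to $-(\Id-M)U=0$. If $Mr=0$, then $Tr=0$ and $r^\circ=r$. These facts give uniqueness.

By \eqref{bellman}, $\ell=\Rt+\gamma PV-V$, so $\ell^\circ=\Rt^\circ$. Also $\|V\|_\infty\le\|Q\|_\infty\le L+\gamma\|V\|_\infty$, so both norms are at most $B/2$. Likewise $\|G\Rt\|_\infty\le B/2$. This gives the pointwise bounds.

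By (A3), $\|PU\|_{\cH^\alpha}\le L\|U\|_\infty$. This bounds $Tv$ and $Q$ in $\cH^\alpha$. Bounded subsets of $\cH^\alpha$ remain bounded under products, integration in $a$, and composition with smooth functions. So $V$, $\pi^*$ and $f$ are bounded in $\cH^\alpha$. \hfill$\square$

\head{Lemma 2.} \emph{Properties of the weak norm.}
\begin{enumerate}
\item[(a)] $\|u\|_*\le\|u\|_p$, \ $\|gu\|_*\lesssim\|g\|_{\cH^1}\|u\|_*$, \ and $\|(\Id-M)Gu\|_*\lesssim\|u\|_*$.
\item[(b)] If $u$ has mean zero on every level-$j$ cube, then $\|u\|_*\lesssim2^{-j}\|u\|_p$.
\item[(c)] For bounded probability densities $f_0,f_1\ge1/2$, we have $W_1(f_0,f_1)\lesssim\|f_1-f_0\|_*$. For continuous actions, the same bound holds for $W_p$.
\item[(d)] Let $\xi$ be a centered random function whose restrictions to the level-$J$ cubes $I$ are independent and satisfy $\E\sup_I|\xi|^p\lesssim h^{\alpha p}$. Then $\langle\xi\rangle\lesssim\bar r_n$.
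\end{enumerate}

\head{Proof.}
(a) The first two bounds follow from H\"older's inequality and the product rule. Next, $\int\varphi\,Mu=\int u\,\mu\bar\varphi$, where $\bar\varphi(s)=\int\varphi(s,a)\,da$. Averaging in $a$ increases neither $\|\varphi\|_{p'}$ nor $\|\nabla\varphi\|_{p'}$, and $\mu$ is Lipschitz. So $\|Mu\|_*\lesssim\|u\|_*$.

The value $Tu(x)$ is the integral of $u$ against $(s',a')\mapsto P(s'\mid x)\mu(a')$, which is bounded in $\cH^1$ uniformly in $x$. Thus $\|Tu\|_\infty\lesssim\|u\|_*$. Since $Gu=u+\gamma GTu$ and $G$ is bounded in sup norm, $\|Gu\|_*\lesssim\|u\|_*$.

(b) Subtract from $\varphi$ its mean on each cube and apply the Poincar\'e inequality there.

(c) The $W_1$ bound follows from duality, since a $1$-Lipschitz test function may be taken to vanish at a point. Now let $\cX$ be a single cube. By the Poincar\'e inequality, $\nabla\varphi\mapsto\int\varphi(f_1-f_0)$ is a well-defined functional of norm $\lesssim\|f_1-f_0\|_*$ on a subspace of $L^{p'}$. By Hahn--Banach, it is represented by a vector field $\mathbf j$ with $\|\mathbf j\|_p\lesssim\|f_1-f_0\|_*$. The path $f_t=(1-t)f_0+tf_1$ solves $\partial_tf_t+\operatorname{div}\mathbf j=0$ weakly. For any such path, the Benamou--Brenier inequality \cite[Theorem 8.3.1]{ags} gives
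\[
W_p(f_0,f_1)^p\le\int_0^1\!\!\int|\mathbf j|^pf_t^{1-p}\,dx\,dt\le2^{p-1}\|\mathbf j\|_p^p .
\]

(d) It suffices to treat one copy of $[0,1]^d$. Integrating $\nabla\varphi$ along the segments from $x$ to the other points of the cube gives
\[
\varphi(x)-\int\varphi=\int\kappa(x,y)\cdot\nabla\varphi(y)\,dy,\qquad
\kappa(x,y)=(x-y)\int_0^1\mathbf 1\Big\{x+\frac{y-x}t\in[0,1]^d\Big\}\frac{dt}{t^{d+1}} .
\]
The indicator forces $t\ge|x-y|/\sqrt d$, so $|\kappa(x,y)|\lesssim|x-y|^{1-d}$. Hence $\|\xi\|_*\le|\int\xi|+\|\Xi\|_p$, where $\Xi(y)=\int\kappa(x,y)\xi(x)\,dx$.

By \eqref{ros}, $(\E|\int\xi|^p)^{1/p}\lesssim h^{\alpha+d/2}\asymp n^{-1/2}$. For fixed $y$ and $i\ge1$, there are $O(i^{d-1})$ cubes $I$ whose distance from $y$ lies in $[(i-1)h,ih)$. Each has $\int_I|\kappa(x,y)|\,dx\lesssim h\,i^{1-d}$. By \eqref{ros} again,
\[
(\E|\Xi(y)|^p)^{1/p}\lesssim h^{1+\alpha}\Big(\sum_{1\le i\le C/h}i^{1-d}\Big)^{1/2}.
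\]
This is $O(n^{-1/2})$ for $d=1$, $O(\sqrt{\log(en)/n})$ for $d=2$, and $O(h^{1+\alpha})$ for $d\ge3$. Integrating the $p$th power over $y$ finishes the proof. \hfill$\square$

\head{Proposition.} \emph{Smooth transformations in the weak norm.}
Fix $\Lambda>0$ and $\phi\in C_c^\infty(\mathbb R^2)$. Let $(X,Y)\in\cX\times\mathbb R^2$, where $X$ has density $f_X\le\Lambda$ and $|Y|\le\Lambda$. Put $w(x)=f_X(x)\,\E[Y\mid X=x]$. Suppose that $\|w-u\|_\infty\le\Lambda\epsilon$ for some $u$ with $\|u\|_{\cH^\alpha}\le\Lambda$ and some $\epsilon\in[0,1]$. There is a randomized estimator $\hat\phi$, based on $n$ independent copies of $(X,Y)$ and not depending on $\epsilon$, such that
\[
\langle\hat\phi-\phi(u)\rangle\lesssim\bar r_n+\epsilon .
\]
Here the constant may also depend on $\Lambda$ and $\phi$.

\head{Proof.}
\emph{Step 1: linear estimators.}
Draw four independent Poisson$(n/8)$ sizes and form disjoint samples $t=0,1,2,3$ of these sizes. If the sizes sum to more than $n$, output $0$. This event has probability at most $e^{-cn}$, and the error on it is bounded. We may therefore analyze the estimator as if four independent Poisson samples were always available.

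Let $\Pi_l$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil-1$ on each level-$l$ cube. Its kernel $\Pi_l(x,y)$ is $O(2^{ld})$ and vanishes unless $x$ and $y$ share a cube. So $\Pi_l$ is bounded in sup norm, and Taylor's theorem gives
\begin{equation}\label{approx}
\|u-\Pi_lu\|_\infty\lesssim2^{-l\alpha},\qquad\|w-\Pi_lw\|_\infty\lesssim2^{-l\alpha}+\epsilon .
\end{equation}
Define $\hat w_l^t(x)=\frac8n\sum_{i\in\text{sample }t}Y_i\,\Pi_l(x,X_i)$. Its mean is $\Pi_lw$, and its restrictions to distinct level-$l$ cubes are independent.

On one such cube $I$, expand $\hat w_l^t-\Pi_lw$ in a fixed polynomial basis transported from the unit cube. Each coefficient is a centered compound Poisson sum with rate $O(\lambda_l)$ and jumps $O(1/\lambda_l)$. Its cumulant of order $i\ge2$ is thus $O(\lambda_l^{1-i})$. For even $i$, its $i$th moment is then a sum of terms $O(\lambda_l^{m-i})$ with $1\le m\le i/2$. So, for each fixed even $i$,
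\begin{equation}\label{mom}
\E\sup_I|\hat w_l^t-\Pi_lw|^i\lesssim\lambda_l^{-i/2}+\lambda_l^{1-i}.
\end{equation}
At $l=J$ the right side is $O(h^{\alpha i})$.

\medskip\noindent\emph{Step 2: the case $\alpha\ge1$.}
Let $z=\hat w_J^0$ and $\hat\phi=\phi(z)$. Write
\[
z-u=(z-\Pi_Jw)+\Pi_J(w-u)+(\Pi_Ju-u).
\]
Apply parts (d), (a) and (b) of Lemma 2, respectively, to the coordinates of these three terms. This gives $\langle z-u\rangle\lesssim\bar r_n+\epsilon$.

Now $\phi(z)-\phi(u)=\nabla\phi(u)\cdot(z-u)+O(|z-u|^2)$. Since $\nabla\phi(u)$ is bounded in $\cH^1$, Lemma 2(a) controls the linear term. By \eqref{approx} and \eqref{mom}, the remainder contributes $O((h^\alpha+\epsilon)^2)=O(h^{1+\alpha}+\epsilon)$. This proves the claim for $\alpha\ge1$.

\medskip\noindent\emph{Step 3: the estimator for $\alpha<1$.}
Now $\Pi_l$ averages over level-$l$ cubes. Keep $z=\hat w_J^0$, and put $e=w-z$ and $\Gamma=1+h^{-\alpha}|z-\Pi_Jw|$. The function $\Gamma$ is constant on level-$J$ cubes. By \eqref{mom}, each fixed moment of $\Gamma(x)$ is bounded uniformly in $x$ and $n$. For $l\ge J$,
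\begin{equation}\label{pilot}
|e|+|\Pi_le|\lesssim\Gamma\,(h^\alpha+\epsilon).
\end{equation}
For $k=1,2,3$ and $l\ge J$, define
\[
F_k=\frac{D^k\phi(z)[e,\dots,e]}{k!},\qquad
\hat F_{k,l}=\frac{D^k\phi(z)[\hat w_l^1-z,\dots,\hat w_l^k-z]}{k!}.
\]
Let $\E_0$ denote expectation conditional on sample $0$. By independence of the samples,
\[
F_{k,l}:=\E_0\hat F_{k,l}=\frac{D^k\phi(z)[\Pi_le,\dots,\Pi_le]}{k!}.
\]
For $0\le j\le J$, set
\[
b_j=(2^{jd}/n^2)^{1/(4\alpha+d)} .
\]
These numbers increase with $j$. Also $b_J\asymp h$ and $b_0\ge n^{-2/(2\alpha+d)}$, so $h^2\lesssim b_j\lesssim h$. Let $l_2(j)$ be the least $l\ge J$ with $2^{-l}\le b_j$. Let $l_3(j)$ be the least $l\ge J$ with $2^{-l}\le b_jh^{-1/2}$. Then
\begin{equation}\label{levels}
2^{-l_2(j)}\asymp b_j,\qquad2^{-l_3(j)}\asymp\min(h,\,b_jh^{-1/2}).
\end{equation}
With $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$, the estimator is
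\[
\hat\phi=\phi(z)+\hat F_{1,J}+\sum_{j=0}^J\Delta_j\big(\hat F_{2,l_2(j)}+\hat F_{3,l_3(j)}\big).
\]

Taylor's theorem gives $\phi(w)=\phi(z)+F_1+F_2+F_3+\mathrm{Rem}$ with $|\mathrm{Rem}|\lesssim|e|^4$. Since $\sum_{j\le J}\Delta_j=\Pi_J$,
\begin{align}\label{decomp}
\hat\phi-\phi(u)={}&\big(\Pi_J\phi(w)-\phi(u)\big)-\Pi_J\mathrm{Rem}+\nabla\phi(z)\cdot(\hat w_J^1-\Pi_Jw)\notag\\
&+\sum_{j=0}^J\sum_{k=2}^3\Delta_j\big(\hat F_{k,l_k(j)}-F_k\big).
\end{align}
We bound the first three terms in $\langle\cdot\rangle$. We have $|\phi(w)-\phi(u)|\lesssim\epsilon$ and $\|\phi(u)\|_{\cH^\alpha}\lesssim1$, so Lemma 2(b) bounds the first by $C(\epsilon+h^{1+\alpha})$. By \eqref{pilot}, the second is $O(h^{4\alpha}+\epsilon)$. The third is $O(\bar r_n)$ by Lemma 2(d), applied conditionally on sample $0$.

For the double sum, we claim that for $k\in\{2,3\}$, $l=l_k(j)$ and every $x$,
\begin{equation}\label{claim}
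\big(\E|\Pi_j(\hat F_{k,l}-F_k)(x)|^p\big)^{1/p}\lesssim b_j^{2\alpha}+\epsilon .
\end{equation}

\medskip\noindent\emph{Step 4: the bias in \eqref{claim}.}
Write $e=\Pi_le+\eta$, where $\eta=w-\Pi_lw$, and expand $F_k$ multilinearly. Both $z$ and $\Pi_le$ are constant on level-$l$ cubes, and $\Pi_l\eta=0$. So $\Pi_l$ annihilates the terms with exactly one factor $\eta$. By \eqref{approx} and \eqref{pilot},
\[
|\Pi_l(F_2-F_{2,l})|\lesssim2^{-2l\alpha}+\epsilon,\qquad
|\Pi_l(F_3-F_{3,l})|\lesssim\Gamma\,(h^\alpha2^{-2l\alpha}+\epsilon).
\]
At $l=l_2(j)$ and $l=l_3(j)$ respectively, these are at most $C\Gamma(b_j^{2\alpha}+\epsilon)$. Since $\Pi_j=\Pi_j\Pi_l$, Jensen's inequality bounds the contribution of $F_{k,l}-F_k$ to \eqref{claim} as required.

\medskip\noindent\emph{Step 5: the fluctuation in \eqref{claim}.}
Write $\lambda=\lambda_l$. Since $l\ge J$, we have $h^\alpha\lesssim\lambda^{-1/2}$. For $i\in\{2,p\}$ and $t\in\{1,2,3\}$, \eqref{mom} and \eqref{pilot} give the pointwise bound
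\[
\E_0|\hat w_l^t-z|^i\lesssim\Gamma^i\big(\epsilon^i+\lambda^{-i/2}+\lambda^{1-i}\big).
\]
The $k$ factors of $\hat F_{k,l}$ are conditionally independent and $\epsilon\le1$, so
\[
\E_0|\hat F_{k,l}-F_{k,l}|^i\lesssim\Gamma^{ki}\big(\epsilon^i+\lambda^{-ki/2}+\lambda^{k(1-i)}\big).
\]
Given sample $0$, the quantity $\Pi_j(\hat F_{k,l}-F_{k,l})(x)$ is an average of $m=2^{(l-j)d}$ independent centered variables. Apply the first inequality of \eqref{ros} conditionally. Then average over sample $0$, using Jensen's inequality and the moments of $\Gamma$. With $N_k=m\lambda^k$, this gives
\begin{align*}
\E|\Pi_j(\hat F_{k,l}-F_{k,l})(x)|^p
&\lesssim m^{-p/2}(\epsilon^2+\lambda^{-k})^{p/2}+m^{1-p}\big(\epsilon^p+\lambda^{-kp/2}+\lambda^{k(1-p)}\big)\\
&\lesssim\epsilon^p+N_k^{-p/2}+N_k^{1-p}.
\end{align*}
Now use $n^22^{-jd}=b_j^{-4\alpha-d}$, \eqref{levels} and $h^2\lesssim b_j\lesssim h$:
\begin{align*}
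N_2&=n^22^{-jd}2^{-l_2(j)d}\asymp b_j^{-4\alpha},\\
N_3&=n^32^{-jd}2^{-2l_3(j)d}\asymp b_j^{-4\alpha}\,n\min\Big(\frac{h^2}{b_j},\frac{b_j}h\Big)^d\gtrsim b_j^{-4\alpha}\,nh^d\gtrsim b_j^{-4\alpha}.
\end{align*}
In particular $N_k\gtrsim1$, so $N_k^{1-p}\lesssim N_k^{-p/2}\lesssim b_j^{2\alpha p}$. This proves \eqref{claim}.

\medskip\noindent\emph{Step 6: summing over scales.}
By Lemma 2(a) and (b), $\|\Delta_jF\|_*\lesssim2^{-j}\|\Pi_jF\|_p$ for every $F$. So \eqref{claim} bounds the double sum in \eqref{decomp} by
\[
C\epsilon+C\sum_{j=0}^J2^{-j}b_j^{2\alpha}.
\]
The last sum is geometric, with a ratio depending only on $\alpha$ and $d$. If the ratio is below $1$, the sum is $O(b_0^{2\alpha})=O(n^{-4\alpha/(4\alpha+d)})$. Otherwise it is at most $(J+1)h\,b_J^{2\alpha}\lesssim(J+1)h^{1+2\alpha}\lesssim h^{1+\alpha}$. \hfill$\square$

\head{Proof of Theorem.}
We will need to force estimates into a known set $\mathcal C$ of bounded functions. Fix a sequence that is $L^p$-dense in $\mathcal C$. To \emph{project} $\hat u$, take the first element whose $\|\cdot\|_*$-distance from $\hat u$ is within $1/n$ of the infimum. This is measurable, and its distance from any $u\in\mathcal C$ is at most $2\|\hat u-u\|_*+1/n$.

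Split the transitions $(s_0,a_0,s_1)$ into disjoint blocks of sizes $n_t=\lfloor n/(2(t+1)^2)\rfloor$ for $t\ge0$. These sizes sum to at most $n$. From block $t$ we build a function $v_t$ with $\|v_t\|_\infty\le B$. If $n_t=0$, we set $v_t=0$. In each use of the Proposition below, Lemma 1 shows that $u$ is bounded in $\cH^\alpha$ and takes values in a fixed compact subset of $\{u_1>0\}$. We multiply $\phi$ by a fixed smooth cutoff that equals $1$ on this set and is compactly supported in $\{u_1>0\}$.

\emph{Block $0$.} Apply the Proposition with $X=(s_0,a_0)$, $Y=(1,0)$, $u=(f,0)$ and $\phi(u)=\log u_1$. The density of $X$ is $\rho\pi'$, which is within $L\epsilon$ of $f$. This estimates $\log f$. Repeat with $a_0$ replaced by an independent uniform action to estimate $\log\rho$. Subtract the two estimates and project onto $\{v:\|v\|_\infty\le B\}$. The result $v_0$ estimates $\ell=\log f-\log\rho$.

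\emph{Block $t\ge1$.} Condition on the earlier blocks and their randomization. Apply the Proposition with
\[
X=(s_0,a_0),\qquad Y=(1,Mv_{t-1}(s_1)),\qquad u=f\cdot(1,Tv_{t-1}),\qquad\phi(u)=u_2/u_1 .
\]
Here $w=\rho\pi'\cdot(1,Tv_{t-1})$, so the hypotheses hold with a $\Lambda$ that depends on neither $t$ nor $v_{t-1}$. The target is $\phi(u)=Tv_{t-1}$, whose sup norm is at most $B$. Project onto $\{v:\|v\|_\infty\le B\}$ to obtain $v_t$.

Let $\zeta_0=v_0-\ell$ and $\zeta_t=v_t-Tv_{t-1}$ for $t\ge1$. We claim that
\begin{equation}\label{zeta}
\langle\zeta_t\rangle\lesssim(t+1)^2\bar r_n+\epsilon\qquad(t\ge0).
\end{equation}
If $n_t\ge1$, then $\bar r_{n_t}\le(n/n_t)\bar r_n\le4(t+1)^2\bar r_n$, because $m\bar r_m$ is nondecreasing in $m$. So \eqref{zeta} follows from the Proposition. If $n_t=0$, then $\|\zeta_t\|_*\le B$ and $(t+1)^2\bar r_n\ge1/2$, so it holds again.

Put $\hat v=\sum_t\gamma^tv_t$, which is a finite sum. Then $(\Id-\gamma T)\hat v=\ell+\sum_t\gamma^t\zeta_t$. By Lemma 1,
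\[
(\Id-M)\hat v-\Rt^\circ=(\Id-M)G\sum_{t\ge0}\gamma^t\zeta_t .
\]
Let $R_n$ be the projection of $(\Id-M)\hat v$ onto $\{r:Mr=0,\ \|r\|_\infty\le B\}$, a set containing $\Rt^\circ$. Lemma 2(a) and \eqref{zeta} give
\[
\langle R_n-\Rt^\circ\rangle\lesssim\frac1n+\sum_{t\ge0}\gamma^t\big((t+1)^2\bar r_n+\epsilon\big)\lesssim\bar r_n+\epsilon .
\]
Since $R_n^\circ=R_n$ and $|\int u|\le\|u\|_*$, the same bound holds for $\langle\Phi(R_n)-\Phi(\Rt)\rangle$. Lemma 2(c) now proves the theorem, because Wasserstein distances and $L^q$ norms of random variables are nondecreasing in their order. \hfill$\square$

\head{Proof of Theorem 2.}

\medskip\noindent
Superscripts denote coordinates. Take $\rho=1$ and $P(s'\mid x)=8\,(s'^{(1)}-1/2)_+$. These satisfy (A2) and (A3) because $L\ge8$. Define a function $\theta$ on $\cA$ with $\int\theta=0$, and a base policy $\pi_0$, by
\[
\begin{cases}
\theta(a)=a^{(1)}-1/2,\quad\pi_0=1&\text{for continuous actions},\\
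\theta(a)=\mathbf 1\{a=2\}-\mathbf 1\{a=1\},\quad\pi_0=1+\theta/4&\text{for finite actions}.
\end{cases}
\]
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $|\psi|\le1$ that is odd about $1/2$ in each coordinate. For dyadic $b\le1/4$, tile $[0,1/4]^d$ by $(4b)^{-d}$ cubes $I$ of side $b$. Let $\psi_I$ be $\psi$ translated and dilated to $I$, and multiplied by $\theta(a)$ if $\cA$ is finite. The $\psi_I$ have disjoint supports and satisfy
\[
\int\psi_I\,da=0,\qquad\int\psi_I\,ds=0,\qquad c\,b^d\le\int\psi_I^2\le b^d.
\]
For signs $\sigma=(\sigma_I)$ and $0\le\delta\le c_0$, where $c_0\le1/4$ is a small constant, put
\[
g_\sigma=\delta\sum_I\sigma_I\psi_I,\qquad\pi_\sigma=\pi_0+g_\sigma,\qquad R_\sigma=\log\pi_\sigma,\qquad R_0=\log\pi_0 .
\]
Then $\pi_\sigma$ is a policy with values in $[1/2,3/2]$, and $R_\sigma$ is smooth and bounded by $1$. The function $V=0$ solves \eqref{bellman} for these rewards, so their experts are $\pi_\sigma$ and $\pi_0$. Since $\|g_\sigma\|_{\cH^\alpha}\lesssim\delta b^{-\alpha}$, condition (A1) holds whenever $\delta\le c_0b^\alpha$.

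After time $0$, states are drawn independently of the past and lie in $\{s^{(1)}\ge1/2\}$, where $\pi_\sigma=\pi_0$. So for every $H$, the noiseless data are equivalent to $n$ independent draws from the density $\pi_\sigma$ on $\cX$. Call their law $\mathbb P_\sigma$, and define $\mathbb P_0$ likewise.

\head{Lemma 3.} \emph{Separation.}
Let $\mathrm{Ham}$ denote Hamming distance. Then
\[
W_1(R_\sigma,R_0)\gtrsim\delta^2,\qquad
W_1(R_\sigma,R_{\sigma'})\gtrsim\delta b^{d+1}\,\mathrm{Ham}(\sigma,\sigma'),\qquad
\|R_\sigma^\circ-R_{\sigma'}^\circ\|_1\gtrsim\delta b^d\,\mathrm{Ham}(\sigma,\sigma').
\]

\head{Proof.}
Assume $\delta>0$. In this environment $TR$ is constant, so $R^\circ-R$ depends only on the state. If $\int\varphi\,da=0$, it follows that
\begin{equation}\label{test}
4B\int\varphi\,\big(\Phi(R)-\Phi(R')\big)=\int\varphi\,\big(R^\circ-(R')^\circ\big)=\int\varphi\,(R-R').
\end{equation}
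First take $\varphi=\theta$. Expanding the logarithm gives
\[
\int\theta\,(R_\sigma-R_0)=\int\frac{\theta g_\sigma}{\pi_0}-\frac12\int\frac{\theta g_\sigma^2}{\pi_0^2}+O(\delta^3).
\]
The first term vanishes on integrating over $s$. The second term, including its sign, is at least $c\int g_\sigma^2\gtrsim\delta^2$. For continuous actions, this holds because $\theta\le-1/4$ on the support of $g_\sigma$. For finite actions, it holds because $g_\sigma(s,1)^2=g_\sigma(s,2)^2$ and $\pi_0(1)<\pi_0(2)$. With $c_0$ small enough, duality gives the first bound.

Next take $\varphi=(g_\sigma-g_{\sigma'})/\delta$. It is bounded by $2$ and is $O(1/b)$-Lipschitz. The logarithm has slope at least $2/3$ on $[1/2,3/2]$, so
\[
\int\varphi\,(R_\sigma-R_{\sigma'})\ge\frac23\,\delta\int\varphi^2\gtrsim\delta b^d\,\mathrm{Ham}(\sigma,\sigma').
\]
With \eqref{test}, this gives the other two bounds. \hfill$\square$

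\head{Lemma 4.} \emph{Testing bounds.}
Consider noiseless data, with the true reward ranging over $R_0$ and the $R_\sigma$.
\begin{enumerate}
\item[(a)] If $n^2\delta^4b^d\le1/2$, every estimator has maximal expected $W_1$ error $\gtrsim\delta^2$.
\item[(b)] If $n\delta^2b^d\le1/16$, every estimator has maximal expected $W_1$ error $\gtrsim\delta b$. Every estimator of $\Rt^\circ$ has maximal expected $L^1$ error $\gtrsim\delta$.
\end{enumerate}

\head{Proof.}
We use the standard mixture and Assouad arguments \cite{bm,tsybakov}.

(a) Let $\bar{\mathbb P}$ be the average of the $\mathbb P_\sigma$, and let $\sigma,\sigma'$ be independent and uniform. Since $\int\psi_I^2/\pi_0\le4b^d/3$ and $\cosh t\le e^{t^2/2}$,
\[
1+\chi^2(\bar{\mathbb P},\mathbb P_0)=\E\Big(1+\int\frac{g_\sigma g_{\sigma'}}{\pi_0}\Big)^n
\le\prod_I\cosh\Big(\frac43n\delta^2b^d\Big)\le e^{n^2\delta^4b^d}<2 .
\]
So the total variation distance between $\bar{\mathbb P}$ and $\mathbb P_0$ is at most $1/2$. Let $D=\min_\sigma W_1(R_\sigma,R_0)\gtrsim\delta^2$, and let $\mathcal E$ be the event $W_1(\hat\nu,\Phi(R_0))\ge D/2$. Outside $\mathcal E$, the estimator is at least $D/2$ from every $\Phi(R_\sigma)$. Since $\mathbb P_0(\mathcal E)+\bar{\mathbb P}(\mathcal E^c)\ge1/2$, the maximal expected error is at least $D/8$.

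(b) If $\sigma$ and $\sigma'$ differ in one sign, then
\[
\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le2n\|g_\sigma-g_{\sigma'}\|_2^2\le8n\delta^2b^d\le\tfrac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniform $\sigma$, any guess $\hat\sigma$ errs in each sign with probability at least $1/4$, and $\E\,\mathrm{Ham}(\hat\sigma,\sigma)\gtrsim b^{-d}$.

Given an estimator, let $\hat\sigma$ be the sign vector whose target is nearest to it in the relevant metric. The distance between the targets for $\hat\sigma$ and $\sigma$ is at most twice the estimator's error. Lemma 3 gives both claims. \hfill$\square$

\head{Proof of Theorem.}
Noiseless instances belong to every $\mathcal P_\epsilon$. In each choice below, $b$ is the largest dyadic number not exceeding the stated value or $1/4$. Each choice has $\delta\le c_0b^\alpha$, so (A1) holds.
\begin{enumerate}
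\item Use the value $n^{-2/(4\alpha+d)}$ and $\delta=c_0b^\alpha$. Lemma 4(a) gives $c\,n^{-4\alpha/(4\alpha+d)}$.
\item Use the value $n^{-1/(2\alpha+d)}$ and $\delta=c_0b^\alpha$. Lemma 4(b) gives $c\,n^{-(\alpha+1)/(2\alpha+d)}$.
\item Use $b=1/4$ and $\delta=c_0b^\alpha n^{-1/2}$. Lemma 4(b) gives $c\,n^{-1/2}$.
\item Use $b=1/4$ and $\delta=c_0b^\alpha\epsilon$. There is a single sign, and the demonstrator $\pi'=\pi_0$ satisfies (A4) for both of its values. The two instances produce identically distributed data, while their rewards are at least $c\,\epsilon$ apart by Lemma 3. The triangle inequality gives a lower bound of order $\epsilon$.
\end{enumerate}
The largest of these four bounds is at least a constant times their sum. \hfill$\square$

\head{Proof of Theorem 3.}

\medskip\noindent
Part 1 is the $L^1$ statement of Lemma 4(b), with the second choice of $b$ and $\delta$ above.

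For part 2, take $\delta=c_0$ and choose $b$ so small that $n^2b^d\le1$. The rewards $R_0$ and $R_\sigma$ are smooth and bounded by $1$. Lemma 4(a) gives a lower bound that does not depend on $n$.

For part 3, use the side $b$ of the given grid and $\delta=c_0b^\alpha$. The function $g_\sigma$ integrates to zero on every cell. So the discretized trajectories have the same law under $R_\sigma$ and $R_0$. By Lemma 3 these rewards are at distance $\gtrsim b^{2\alpha}$, and the triangle inequality completes the proof. \hfill$\square$

\end{document}
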